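\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}\xspace}
\newcommand{\ATLsc}{\ensuremath{\mathsf{ATL}^{*}_{sc}}\xspace}
\newcommand{\QCTL}{\ensuremath{\mathsf{QCTL}^{*}}\xspace}
\newcommand{\MSO}{\ensuremath{\mathsf{MSO}}\xspace}
\newcommand{\Tower}{\textsf{Tower}\xspace}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Edg}{\mathsf{Edge}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Strat}{\mathsf{Strat}^{\sim}}
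\newcommand{\obs}{\mathsf{obs}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Diams}[1]{\langle\!{\cdot}#1{\cdot}\!\rangle\,}
\newcommand{\Relax}[1]{(\!|#1|\!)\,}
\newcommand{\tr}[2]{[\![#2]\!]_{#1}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\renewcommand{\phi}{\varphi}

\title{\ATLsc with uniform partial observation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \ATLsc describes multi-agent systems by means of nested strategy
quantifiers whose choices persist. Laroussinie, Markey and Sangnier showed
that, on finite games with perfect recall, its model-checking problem is
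decidable and \Tower-complete provided that all the agents share the same
partial observation. We give a short proof of this theorem. The upper bound
comes from a direct translation into the monadic theory of a complete tree,
with one strategy variable per agent, no encoding of paths and no
well-formedness conditions. The lower bound is inherited, as before, from
perfect observation.
\end{abstract}

\section{Introduction}

A system made of interacting components is naturally modeled as a game on a
graph, and its specification then speaks about what the components can
enforce. Alternating-time temporal logic (\ATL)~\cite{AHK02} was designed for
such specifications. Its extension \ATLsc with strategy
contexts~\cite{BDLM09,LM15}, like Strategy Logic~\cite{CHP10,MMV10}, lets a
strategy stay in force while other strategies are being chosen. When the
agents see the whole state, model checking \ATLsc is
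\Tower-complete~\cite{LM15}.

When the agents have partial observation and perfect recall, model checking is
undecidable already for \ATL~\cite{AHK02,DT11}. Laroussinie, Markey and
Sangnier~\cite{LMS15} proved that it is decidable for the whole of \ATLsc if
observation is \emph{uniform}, that is, common to all the agents. They reduce
the problem to the quantified temporal logic \QCTL, interpreted on the tree of
observation sequences. A branch of that tree does not determine a play, so
plays are written on the tree with fresh propositions, one family for each
nesting level of strategy quantifiers. Auxiliary formulas then check that
labelings do describe strategies and paths, that a path obeys the current
strategies, and that it is attached to the path of the previous level.
Decidability was later extended to \emph{hierarchical} instances, for
\ATLsc~\cite{BMM17} and for Strategy Logic~\cite{BMMRV21}. These more general
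proofs go through an imperfect-information variant of \QCTL, which needs a
tree-automata construction of its own.

In this paper, we prove the theorem of~\cite{LMS15} without representing plays
at all. Any single outcome can be obtained by letting the uncommitted agents
follow a fixed sequence of moves, which requires no observation. We may thus
assume that every agent always has a strategy, so that the game is
deterministic. Under uniform observation, a configuration of this
deterministic system is a single word, namely the past observations followed
by the current state, and one step only rewrites the end of that word. The
semantics of \ATLsc can then be copied, clause by clause, into monadic
second-order logic (\MSO) over the tree of all words. The only external result
used for decidability is Rabin's theorem~\cite{Rab69}. It takes the place of
the decidability of \QCTL, a logic that is as expressive as \MSO on
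trees~\cite{LM14}.

The ingredients have precedents. Viewing strategies as labelings of the tree
of observations is the starting point of~\cite{LMS15}, and is classical in
synthesis under incomplete information~\cite{KV00}. Evaluating temporal
modalities on the unique outcome of a complete strategy profile is the
convention of Strategy Logic, whose two-player perfect-observation version is
subsumed by \MSO~\cite{CHP10}. Our clauses for the strategic operators follow
Knight and Maubert~\cite{KM15}, who replace outcome quantifiers with strategy
quantifiers under perfect observation. That this replacement survives partial
observation is noted in~\cite{BMM17} in the case where no agent is committed.
Our contribution is to combine these ideas with the one-word encoding of
configurations, which removes the need for the path labelings, the levels and
the consistency formulas of~\cite{LMS15}.

\section{Definitions}

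\subsection{Game structures with partial observation}

We work in the setting of~\cite{LMS15}, and keep its convention that every
move is available in every state. Let $\AP$ be a set of atomic propositions.

\begin{definition}
A \emph{concurrent game structure with partial observation} (CGSO) $\calC$
consists of finite non-empty sets $Q$ of states, $\Agt$ of agents and $\calM$
of moves, a relation $R\subseteq Q\times Q$, a labeling
$\ell\colon Q\to 2^{\AP}$, a transition table
$\Edg\colon Q\times\calM^{\Agt}\to Q$ with $(q,\Edg(q,\vm))\in R$ for all $q$
and~$\vm$, and an equivalence relation $\sim_a$ on $Q$ for each agent~$a$. It
is \emph{uniform} if all the relations $\sim_a$ are equal to one
relation~$\sim$.
\end{definition}

A \emph{path} is a non-empty, finite or infinite sequence
$\rho=\rho(0)\rho(1)\cdots$ of states in which consecutive states are related
by~$R$. We write $\rho_{\le i}$ for $\rho(0)\cdots\rho(i)$. A \emph{strategy}
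$f_a$ for agent $a$ maps finite paths to moves. It is \emph{compatible} if
$f_a(\pi)=f_a(\pi')$ whenever $\pi$ and $\pi'$ have the same length and
$\pi(i)\sim_a\pi'(i)$ at every position~$i$. For $A\subseteq\Agt$, let
$\Strat(A)$ be the set of families $f_A=(f_a)_{a\in A}$ of compatible
strategies. The family $g_A\circ f_B\in\Strat(A\cup B)$ agrees with $g_A$
on~$A$ and with $f_B$ on $B\setminus A$, and $(f_B)_{\setminus A}$ is the
restriction of $f_B$ to $B\setminus A$.

Let $\pi=q_0\cdots q_n$ be a finite path. An infinite path $\rho$ is an
\emph{outcome} of $f_A$ from $\pi$ if $\rho_{\le n}=\pi$ and, for each
$i\ge n$, there is a vector $\vm_i\in\calM^{\Agt}$ such that
\begin{equation}\label{eq-out}
\rho(i+1)=\Edg(\rho(i),\vm_i)
\qquad\text{and}\qquad
\vm_i[a]=f_a(\rho_{\le i})\ \text{ for all } a\in A.
\end{equation}
The set of these outcomes is $\Out(\pi,f_A)$. It is a singleton when $A=\Agt$.

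\subsection{ATL with strategy contexts}

\begin{definition}
With $P\in\AP$ and $A\subseteq\Agt$, the \emph{state formulas} and \emph{path
formulas} of \ATLsc are given by
\begin{align*}
\phi_s,\psi_s &::= P \mid \neg\phi_s \mid \phi_s\vee\psi_s \mid
   \Diams{A}\phi_p \mid \Relax{A}\phi_s,\\
\phi_p,\psi_p &::= \phi_s \mid \neg\phi_p \mid \phi_p\vee\psi_p \mid
   \X\phi_p \mid \phi_p\Until\psi_p.
\end{align*}
\end{definition}

A formula is evaluated at a position $n$ of an infinite path $\rho$, under a
\emph{context} $f_B\in\Strat(B)$. Boolean connectives have their usual
meaning, and:
\begin{alignat*}{2}
\calC,\rho,n&\models_{f_B} P
  &\quad\text{iff}\quad& P\in\ell(\rho(n))\\
\calC,\rho,n&\models_{f_B} \X\phi_p
  &\quad\text{iff}\quad& \calC,\rho,n+1\models_{f_B}\phi_p\\
\calC,\rho,n&\models_{f_B} \phi_p\Until\psi_p
  &\quad\text{iff}\quad& \exists j\ge n.\ \calC,\rho,j\models_{f_B}\psi_p
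   \text{ and } \forall i\in[n,j).\ \calC,\rho,i\models_{f_B}\phi_p\\
\calC,\rho,n&\models_{f_B} \Relax{A}\phi_s
  &\quad\text{iff}\quad& \calC,\rho,n\models_{(f_B)_{\setminus A}}\phi_s\\
\calC,\rho,n&\models_{f_B} \Diams{A}\phi_p
  &\quad\text{iff}\quad& \exists g_A\in\Strat(A).\
   \forall\rho'\in\Out(\rho_{\le n},g_A\circ f_B).\
   \calC,\rho',n\models_{g_A\circ f_B}\phi_p.
\end{alignat*}
The truth of a state formula at position $n$ depends on $\rho$ only through
$\rho_{\le n}$. We write $\calC,q\models\phi_s$ if $\phi_s$ holds, under the
empty context, at position $0$ of some (equivalently, every) infinite path
starting in~$q$. The \emph{model-checking problem} is to decide this, given
$\calC$, $q$ and~$\phi_s$.

\begin{remark}
The syntax of~\cite{LMS15} also has versions of the two strategic operators
for the complement of a coalition. Since $\Agt$ is part of the input, they are
abbreviations for $\Diams{\Agt\setminus A}$ and $\Relax{\Agt\setminus A}$.
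\end{remark}

\subsection{MSO in a nutshell}

For a finite alphabet $\Sigma$, let $\calT_\Sigma$ be the complete tree whose
nodes are the words of $\Sigma^*$, with the empty word as its root and with a
successor function $x\mapsto x\cdot c$ for each $c\in\Sigma$. Formulas of \MSO
are built from atoms $t=t'$ and $t\in Z$, where $t$ and $t'$ are terms, using
Boolean connectives and quantifiers over nodes and over sets of nodes.

We use two standard abbreviations. First, we allow variables $s$ that range
over all functions $\Sigma^*\to\calM$. Such a variable stands for
$k=\lceil\log_2|\calM|\rceil$ set variables, decoded at each node by a fixed
surjection $\{0,1\}^k\to\calM$. Thus $s(t)=m$ is a Boolean combination of
atoms. Second, if a formula $x\step y$ defines a binary relation, then its
reflexive and transitive closure is defined by
\[
x\step^* y\ \eqdef\ \forall Z.\ \Bigl[x\in Z\wedge
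 \forall u,v.\,\bigl((u\in Z\wedge u\step v)\Rightarrow v\in Z\bigr)\Bigr]
 \Rightarrow y\in Z.
\]

\begin{theorem}[Rabin~\cite{Rab69}; see also~\cite{Tho97}]\label{thm-rabin}
Given a finite alphabet $\Sigma$ and an \MSO sentence $\Phi$, one can decide
whether $\calT_\Sigma\models\Phi$, in time bounded by a tower of exponentials
of height polynomial in $|\Sigma|+|\Phi|$.
\end{theorem}

The time bound is that of the usual translation into tree automata, where each
connective or quantifier costs a bounded number of exponentials. It places the
problem in \Tower~\cite{Sch16}.

\section{Model checking uniform CGSOs}

We first show that choosing an outcome of a context amounts to choosing
compatible strategies for the remaining agents.

\begin{lemma}\label{lem-out}
Let $\pi$ be a finite path of a CGSO, $D\subseteq\Agt$ and $f_D\in\Strat(D)$.
A path belongs to $\Out(\pi,f_D)$ if, and only if, it is the outcome from
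$\pi$ of some $f_{\Agt}\in\Strat(\Agt)$ extending~$f_D$.
\end{lemma}

\begin{proof}
An outcome of an extension of $f_D$ is an outcome of~$f_D$. Conversely, let
$\pi=q_0\cdots q_n$ and $\rho\in\Out(\pi,f_D)$, with vectors $(\vm_i)_{i\ge n}$
as in~\eqref{eq-out}. Let each agent $a\notin D$ play $\vm_{\max(i,n)}[a]$
after every path with $i+1$ states. These strategies depend only on the length
of the path, so they are compatible. Together with $f_D$, they produce $\rho$
from~$\pi$.
\end{proof}

From now on, $\calC$ is a uniform CGSO. Let $[q]$ be the $\sim$-class of a
state $q$, and let $\Sigma$ be the disjoint union of $Q$ and $Q/{\sim}$. With a
finite path $\pi=q_0\cdots q_n$ we associate two nodes of~$\calT_\Sigma$:
\[
\obs(\pi)\eqdef[q_0]\cdots[q_{n-1}]\,[q_n]
\qquad\text{and}\qquad
\code(\pi)\eqdef[q_0]\cdots[q_{n-1}]\,q_n .
\]

We use one function variable $s_a$ for each agent~$a$. A \emph{valuation}
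$\sigma$ gives each $s_a$ an arbitrary value
$\sigma_a\colon\Sigma^*\to\calM$, and thereby induces the strategy
$\pi\mapsto\sigma_a(\obs(\pi))$ for~$a$. A strategy is compatible exactly when
it depends only on $\obs(\pi)$, so \emph{the strategies induced in this way
are exactly the compatible ones}. We write $f^\sigma_B\in\Strat(B)$ for the
family induced for a coalition $B$, and $\run(\pi,\sigma)$ for the unique
outcome of $f^\sigma_{\Agt}$ from~$\pi$. One round of the game is described by
the formula
\[
x\step y\ \eqdef\ \exists w.\bigvee_{q\in Q,\ \vm\in\calM^{\Agt}}
\Bigl(x=w\cdot q\ \wedge\bigwedge_{a\in\Agt}s_a(w\cdot[q])=\vm[a]
\ \wedge\ y=w\cdot[q]\cdot\Edg(q,\vm)\Bigr).
\]
In words: replace the last state with its class, read the moves of all the
agents at the resulting node, and append the next state.

For a state or path formula $\phi$ and a coalition $B$ (the domain of the
context), we define an \MSO formula $\tr{B}{\phi}(x)$, whose free variables
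are among $x$ and the~$s_a$. The translation commutes with $\neg$ and $\vee$,
and
\begin{align*}
\tr{B}{P}(x) &\eqdef \exists w.\bigvee_{q\,:\,P\in\ell(q)} x=w\cdot q\\
\tr{B}{\X\phi_p}(x) &\eqdef \exists y.\ \bigl(x\step y\wedge\tr{B}{\phi_p}(y)\bigr)\\
\tr{B}{\phi_p\Until\psi_p}(x) &\eqdef \exists y.\ \Bigl(x\step^* y\wedge
   \tr{B}{\psi_p}(y)\wedge{}\\
 &\qquad\qquad \forall z.\ \bigl((x\step^* z\wedge z\step^* y\wedge z\ne y)
   \Rightarrow\tr{B}{\phi_p}(z)\bigr)\Bigr)\\
\tr{B}{\Relax{A}\phi_s}(x) &\eqdef \tr{B\setminus A}{\phi_s}(x)\\
\tr{B}{\Diams{A}\phi_p}(x) &\eqdef \exists (s_a)_{a\in A}.\
   \forall (s_a)_{a\in\Agt\setminus(A\cup B)}.\ \tr{A\cup B}{\phi_p}(x).
\end{align*}
Node variables are renamed as usual to avoid capture. The variables $s_a$ are
never renamed: each occurrence of $\step$ refers to their innermost binding.
Quantifying $s_a$ again thus replaces the strategy of~$a$, and it does so only
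within the scope of the quantifier, as the semantics requires.

\begin{theorem}\label{thm-main}
For every uniform CGSO $\calC$, state $q$ and \ATLsc state formula $\phi_s$,
\[
\calC,q\models\phi_s\quad\text{if, and only if,}\quad
\calT_\Sigma\models\forall(s_a)_{a\in\Agt}.\ \tr{\emptyset}{\phi_s}(q).
\]
\end{theorem}

The one-state path $q$ has code $q$, and $\run(q,\sigma)$ starts in $q$ for
every valuation~$\sigma$. Hence the theorem follows from the case $\pi=q$,
$B=\emptyset$ of the next statement.

\begin{proposition}\label{prop-main}
Let $\calC$ be a uniform CGSO and $\phi$ a state or path formula. For every
coalition $B$, valuation $\sigma$ and finite path $\pi=q_0\cdots q_n$,
\[
\calC,\run(\pi,\sigma),n\models_{f^\sigma_B}\phi
\quad\text{if, and only if,}\quad
\calT_\Sigma,\sigma\models\tr{B}{\phi}(\code(\pi)).
\]
\end{proposition}

\begin{proof}
Let $\rho=\run(\pi,\sigma)$ and $x_i=\code(\rho_{\le i})$, so that
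$x_n=\code(\pi)$. For every $i\ge n$:
\begin{enumerate}
\item[(a)] $\run(\rho_{\le i},\sigma)=\rho$, because $\rho$ follows
  $f^\sigma_{\Agt}$ from position $n$ onwards.
\item[(b)] Under $\sigma$, the only node $y$ with $x_i\step y$ is $x_{i+1}$.
  Indeed, $x_i=w\cdot q$ holds for exactly one pair $(w,q)$, and for this pair
  $q=\rho(i)$ and $w\cdot[q]=\obs(\rho_{\le i})$. The second conjunct of
  $\step$ then says that $\vm$ is the vector played by $f^\sigma_{\Agt}$ after
  $\rho_{\le i}$, and the third that $y=\obs(\rho_{\le i})\cdot\rho(i+1)$.
\end{enumerate}
We argue by induction on $\phi$, for all $B$, $\sigma$ and $\pi$ at once. The
Boolean cases are immediate.
\begin{itemize}
\item Case $\phi=P$. The last letter of $x_n$ is $\rho(n)$, so both sides say
  that $P\in\ell(\rho(n))$.

\item Cases $\phi=\X\phi_p$ and $\phi=\phi_p\Until\psi_p$. By~(a) and the
  induction hypothesis for $\rho_{\le i}$, an immediate subformula of $\phi$
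  holds at a position $i\ge n$ of $\rho$ exactly when its translation holds
  at~$x_i$. With~(b), this settles the case of~$\mathbf{X}$. Also by~(b), the
  nodes $y$ with $x_n\step^* y$ are the $x_j$ with $j\ge n$, and they are
  pairwise distinct since their lengths differ. For $y=x_j$, the premise on
  $z$ therefore selects exactly the $x_i$ with $n\le i<j$. This settles the
  case of~$\mathbf{U}$.

\item Case $\phi=\Relax{A}\phi_s$. Since
  $(f^\sigma_B)_{\setminus A}=f^\sigma_{B\setminus A}$, this is the induction
  hypothesis for $B\setminus A$.

\item Case $\phi=\Diams{A}\phi_p$. Let $D=A\cup B$. The translation holds
  under $\sigma$ exactly when some valuation $\sigma'$ that agrees with
  $\sigma$ outside $A$ satisfies
  \begin{equation}\label{eq-all}
  \calT_\Sigma,\sigma''\models\tr{D}{\phi_p}(x_n)
  \quad\text{for every $\sigma''$ that agrees with $\sigma'$ on $D$.}
  \end{equation}
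  Fix $\sigma'$. As $\sigma''$ varies in~\eqref{eq-all}, $f^{\sigma''}_{\Agt}$
  ranges over all the compatible extensions of $f^{\sigma'}_D$. So
  $f^{\sigma''}_D=f^{\sigma'}_D$ and, by Lemma~\ref{lem-out},
  $\run(\pi,\sigma'')$ ranges exactly over $\Out(\pi,f^{\sigma'}_D)$. By the
  induction hypothesis, \eqref{eq-all} is thus equivalent to
  \[
  \calC,\rho',n\models_{f^{\sigma'}_D}\phi_p
  \quad\text{for every }\rho'\in\Out(\pi,f^{\sigma'}_D).
  \]
  Finally, as $\sigma'$ varies, $f^{\sigma'}_D$ ranges exactly over the
  contexts $g_A\circ f^\sigma_B$ with $g_A\in\Strat(A)$. We have obtained the
  definition of $\calC,\rho,n\models_{f^\sigma_B}\Diams{A}\phi_p$.\qedhere
\end{itemize}
\end{proof}

We can now derive the main result of~\cite{LMS15}.

\begin{corollary}
On uniform CGSOs, model checking \ATLsc is decidable, and is complete for
\Tower.
\end{corollary}

\begin{proof}
The formula $x\step y$ has size polynomial in that of $\calC$, transition
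table included. Each clause of the translation uses the translation of each
immediate subformula once, so the sentence of Theorem~\ref{thm-main} can be
computed in polynomial time. Theorem~\ref{thm-rabin} gives decidability and
membership in \Tower. For hardness, a game with perfect observation is a
uniform CGSO in which $\sim$ is equality, and model checking \ATLsc on such
games is \Tower-hard~\cite{DLM12,LM15}.
\end{proof}

\begin{remark}
Lemma~\ref{lem-out} holds for arbitrary observations. Uniformity is needed at
one point only: it lets all the agents read their moves at the same node
$\obs(\pi)$, which is a sibling of $\code(\pi)$. This is what makes one round
of the game definable in~$\calT_\Sigma$.
\end{remark}

\section{Conclusion}

Once outcomes are replaced with strategies of the uncommitted agents, the
semantics of \ATLsc on a uniform CGSO is directly an \MSO definition over a
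complete tree, and the theorem of~\cite{LMS15} follows from one structural
induction. The argument relies on having a single tree of observations, and it
does not cover the hierarchical instances of~\cite{BMM17,BMMRV21}. We leave
open whether these admit an equally short treatment.

\end{document}
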